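\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\hb}{\hat\beta}
\newcommand{\hA}{\widehat A}
\newcommand{\hS}{\widehat S}
\newcommand{\bs}{\hat\beta^{(BS\text{-}DB)}_j}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof of asymptotic normality\\ for the bootstrapped debiased Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the bootstrapped debiased Lasso (BS-DB) of Li (2020), an estimator of one regression coefficient whose bias is governed by the number $s_-$ of weak signals. We give a short proof of its asymptotic normality and of its bias bounds. The proof rests on one monotonicity inequality for penalized least squares and uses no oracle inequality. When the precision matrix is unknown, we recover the original theorem and remove its sparsity assumption on that matrix. When it is known, we obtain a smaller bias bound. In this case the original normality statement is false in one regime: for a nonzero coefficient it needs the condition $\rho_S s_-\log p=o(n)$, where $\rho_S$ is the largest row $\ell_1$-norm of the inverse covariance matrix of the active covariates. We prove the statement under this condition and show by a counterexample that $o(n)$ cannot be replaced by $O(n)$.
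\end{abstract}

\section{Introduction}

\subsection{Background}

The Lasso \cite{Tib96} estimates a sparse regression vector accurately, but its shrinkage prevents its direct use in confidence intervals. Zhang and Zhang \cite{ZZ14}, van de Geer et al.\ \cite{Van14}, and Javanmard and Montanari \cite{JM14} remove the leading bias by a one-step correction. With $n$ observations, $p$ covariates and $s$ nonzero coefficients, their estimators are asymptotically normal when $s\log p=o(\sqrt n)$. Cai and Guo \cite{CG17} showed that a restriction of this order is necessary in the minimax sense when the design covariance is unknown.

Larger models can be handled with more information. For Gaussian designs with known covariance, Javanmard and Montanari \cite{JM18} reached $s=o(n/\log^2p)$ by a leave-one-out argument, assuming $\ell_1$-bounds on the rows of inverse covariance submatrices. Bellec and Zhang \cite{BZ22} showed that a degrees-of-freedom adjustment is needed without such bounds. Li \cite{Li20} used signal strength instead. Under the irrepresentable condition, the BS-DB estimator of that paper allows $o(n/\log p)$ strong signals. A related estimator was later analyzed in \cite{LZZZ21} for sparse precision matrices.

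Our subject is the main theorem of \cite{Li20}, Theorem 3.6, together with the bias bounds of its Lemma 3.4 (numbered as in the revised version). We know of no other proof of these results.

\subsection{The debiased approach and its earlier analysis}

Let $y=X\beta+\eps$, where $X\in\R^{n\times p}$ has rows with covariance $\Sigma=\Theta^{-1}$ and $\beta$ has support $S$ of size $s$. Given the Lasso
\begin{equation}\label{lasso}
\hb=\argmin_{b\in\R^p}\Big\{\frac1{2n}\|y-Xb\|^2+\lam\|b\|_1\Big\},
\end{equation}
a debiased estimator of $\beta_j$ has the form $\hb_j+w^\top(y-X\hb)/n$ for a correction score $w\in\R^n$. BS-DB takes $w$ orthogonal to the other selected covariates and then subtracts a bootstrap estimate of the bias.

The analysis in \cite{Li20} begins with separate sup-norm bounds for the Lasso and its bootstrap copy. These rest on two leave-one-out lemmas, which build on estimates from \cite{JM18}. For unknown $\Theta$, the score is then compared with its population version. That step needs an oracle inequality, restricted eigenvalues of projected designs, and sparsity of $\Theta$. For known $\Theta$, the selected model is treated as independent of $X\Theta_j$. This is justified for $j\notin S$, but not for $j\in S$.

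\subsection{Summary of our contributions}

\textbf{(a)} We obtain both sup-norm bounds from a single inequality, using the fact that the Lasso fit is nonexpansive in the response (Lemma \ref{lem:sup}).

\textbf{(b)} For unknown $\Theta$, we compare the score with the one that would be computed if $S$ were known. The two are close by the KKT conditions, and the second has a uniformly distributed direction. Neither has to estimate a population quantity. This removes the oracle inequality, the projected restricted eigenvalues, and the sparsity assumption on $\Theta$ (Section \ref{sec:unknown}).

\textbf{(c)} For known $\Theta$, the remainder is a single inner product, which is conditionally Gaussian if $j\notin S$ (Section \ref{sec:known}). If $j\in S$, selection creates a real bias. We bound it in Section \ref{sec:onS}. Theorem \ref{thm:counter} shows that the bound is attained, so that part (i) of \cite[Theorem 3.6]{Li20} needs an additional hypothesis. Only this repair uses tools beyond convexity and standard tail bounds.

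Several ingredients are borrowed. The cancellation of signs on strong signals and the union bound over $2^{s_-}$ models come from \cite{Li20}. The support argument is the primal--dual witness of Wainwright \cite{Wain09}. Fixing one coefficient at its true value is the leave-one-out device of \cite{JM18}, and a related sup-norm bound appears in \cite[Section 5]{BZ22}. For nonexpansiveness see \cite{TT12,BT16}, and for bounding a Lasso support through sparse eigenvalues see \cite{ZH08}. Lipschitz dependence on a Gaussian design and rotation invariance have been used for penalized estimators in \cite{BZ23} and \cite{Bel20}, respectively.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean or operator norm, $X_k$ and $\Theta_k$ for columns, and $e_k$ for a standard basis vector. For an index set $D$, let $P_D$ be the projection onto the column span of $X_D$, and let $P_D^\perp=I-P_D$. The matrix $X_{-j}$ is $X$ without column $j$. The abbreviation w.h.p.\ means with probability tending to one. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $n$.

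\subsection{Organization of the paper}

Section \ref{sec:proc} defines the estimator. Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses them. The main theorem is proved in Section \ref{sec:proof}. The Appendix proves the sup-norm lemma and gives the counterexample.

\section{The bootstrapped debiased Lasso}\label{sec:proc}

All definitions in this section are those of \cite{Li20}.

\subsection{The estimator and its pivot}

Let $\hS$ be the support of $\hb$, and let $\hb^*$ solve \eqref{lasso} with $y$ replaced by $X\hb$. With the score $\hat w_j$ defined below,
\begin{equation}\label{bsdb}
\bs=\Big\{\hb_j+\frac{\hat w_j^\top(y-X\hb)}n\Big\}
-\Big\{\hb^*_j+\frac{\hat w_j^\top X(\hb-\hb^*)}n-\hb_j\Big\}.
\end{equation}
Confidence intervals are based on the pivot
\[
T_n=\frac{\bs-\beta_j}{\hat\sigma\|\hat w_j\|/n},\qquad
\hat\sigma^2=\frac{\|P_{\hS}^\perp y\|^2}{n-|\hS|}.
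\]

\subsection{The correction score}

For a set $D$ not containing $j$, define
\[
q_D=\begin{cases}
P_D^\perp z,\ \text{ where } z=X\Theta_j/\Theta_{jj}, &\text{if $\Theta$ is known},\\
X\kappa^D, &\text{if $\Theta$ is unknown},
\end{cases}
\]
where
\begin{equation}\label{kappa}
\kappa^D\in\argmin_{\kappa:\ \kappa_j=1}\Big\{\frac1{2n}\|X\kappa\|^2+\lam_j\sum_{l\notin D\cup\{j\}}|\kappa_l|\Big\}.
\end{equation}
By strict convexity, $X\kappa^D$ does not depend on the choice of minimizer. Put
\[
A=S\setminus\{j\},\qquad \hA=\hS\setminus\{j\},\qquad q=q_{\hA},\qquad \hat w_j=\frac{nq}{X_j^\top q}.
\]
We will compare $q$ with $q_A$, which is a function of $X$ alone.

\section{Theoretical properties}\label{sec:theory}

We assume the following conditions throughout. The constants $C_{\min}$, $C_{\max}$, $K_1$, $K_2$, $\sigma$, $c_1$, $c_2$ are positive and fixed. All other parameters may vary with $n$.

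\begin{condition}[Gaussian design]\label{c1}
The rows of $X$ are i.i.d.\ $N(0,\Sigma)$. The eigenvalues of $\Sigma$ lie in $[C_{\min},C_{\max}]$, and $\max_k\Sigma_{kk}\le K_1$.
\end{condition}

\begin{condition}[Sub-Gaussian errors]
The $\eps_i$ are i.i.d.\ and independent of $X$, with mean zero, variance $\sigma^2$ and sub-Gaussian norm at most $K_2$.
\end{condition}

\begin{condition}[Irrepresentable condition]
$\phi=\max_{l\notin S}\|\Sigma_{l,S}\Sigma_{S,S}^{-1}\|_1<1$.
\end{condition}

\begin{condition}[Sample size and tuning]\label{c4}
As $n\to\infty$, we have $p\to\infty$ and $\max(s,1)\log p=o(n)$. The penalties are $\lam=c_1\sqrt{\log p/n}$ and $\lam_j=c_2\sqrt{\log p/n}$, with $c_1\ge2\sigma\sqrt{K_1}/(1-\phi)$ and $c_2\ge100\,C_{\max}$.
\end{condition}

This is the setting of \cite{Li20}, with explicit values for the large tuning constants required there. Let $\rho_S=\max_{k\in S}\|\Sigma_{S,S}^{-1}e_k\|_1$. Since $1/C_{\max}\le\rho_S\le\sqrt s/C_{\min}$, we have $\rho_S\lam\to0$. (If $S$ is empty, set $\rho_S=1$.)

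\subsection{Preliminary results}

We use two standard facts. First, the singular values of an $N\times k$ standard Gaussian matrix, $k\le N$, lie within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ \cite[Corollary 5.35]{Ver12}. Take $t=\sqrt n/4$ and $m=\lfloor n/(64\log p)\rfloor$. A union bound over at most $p^m$ supports shows that, with probability at least $1-2e^{-n/64}$,
\begin{equation}\label{rip}
\tfrac14C_{\min}\|b\|^2\le\|Xb\|^2/n\le4C_{\max}\|b\|^2\qquad\text{whenever }\|b\|_0\le m.
\end{equation}
Note that $s+1=o(m)$.

Second, the subdifferential of a convex function is monotone. Hence, if $H(a)$ is the fitted vector in a least squares problem with response $a$ and a convex penalty, then $h=H(a)-H(a')$ satisfies
\begin{equation}\label{mono}
\langle a-a'-h,\,h\rangle\ge0,\qquad\text{and so}\qquad\|h\|\le\|a-a'\|.
\end{equation}

Write $u=\hb-\beta$ and $u^*=\hb^*-\hb$.

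\begin{lemma}[Support and sup-norm error]\label{lem:sup}
There is a constant $C_0$ such that, w.h.p., $\hb$ and $\hb^*$ are unique, vanish outside $S$, and satisfy
\[
\max_k\,(|u_k|+|u^*_k|)\le C_0\rho_S\lam .
\]
Moreover, $\hat\sigma\to\sigma$ in probability.
\end{lemma}

In view of this lemma, we let $\hb$ and $\hb^*$ denote from now on the fits computed from the columns in $S$ only. They are functions of $(X_S,\eps)$ and agree with the original fits w.h.p. Their residuals $r=\eps-Xu$ and $r^*=-Xu^*$ satisfy the KKT conditions
\begin{equation}\label{kkt}
X_S^\top r=n\lam g,\quad g\in\partial\|\hb_S\|_1,\qquad\qquad
X_S^\top r^*=n\lam g^*,\quad g^*\in\partial\|\hb^*_S\|_1.
\end{equation}
Let $\Omega$ be the event on which \eqref{rip} and the first assertion of Lemma \ref{lem:sup} hold.

\subsection{How the bias correction works}

Fix a constant $C\ge C_0$ and define the strong and weak signals by
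\[
S_+=\{k:|\beta_k|>C\rho_S\lam\},\qquad S_-=S\setminus S_+,\qquad s_-=|S_-|,\qquad A_\pm=S_\pm\setminus\{j\}.
\]
On $\Omega$, both fits have the signs of $\beta$ on $S_+$. Thus $A_+\subseteq\hA\subseteq A$ and $\|g-g^*\|\le2\sqrt{s_-}$.

Let $v=u^*-u$. Since $\hat w_j^\top X_j=n$, coordinate $j$ cancels in \eqref{bsdb}, leaving
\begin{equation}\label{identity}
\bs-\beta_j=\frac{q^\top(\eps+X_Av_A)}{X_j^\top q}.
\end{equation}
Subtracting the equations in \eqref{kkt} gives
\[
v_S=n\lam(X_S^\top X_S)^{-1}(g-g^*)-(X_S^\top X_S)^{-1}X_S^\top\eps .
\]
The first term has norm $\lesssim\lam\sqrt{s_-}$ on $\Omega$. Given any $X$ satisfying \eqref{rip}, each coordinate of the second term has mean zero and variance $\lesssim1/n$. Therefore
\begin{equation}\label{vweak}
\|v_{S_-}\|=O_P(\lam\sqrt{s_-}).
\end{equation}
Only these coordinates of $v$ matter in \eqref{identity}, because $q$ is orthogonal to $X_{A_+}$ on $\Omega$.

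\subsection{Main theorem}

\begin{theorem}[Bias and asymptotic normality of BS-DB]\label{thm:main}
Under Conditions \ref{c1}--\ref{c4}, we have $\|\hat w_j\|\asymp\sqrt n$ w.h.p., and
\[
\bs-\beta_j=\frac{\sigma\|\hat w_j\|}{n}\,Z_n+O_P(\Delta_n),
\]
where $Z_n\to N(0,1)$ in distribution and
\[
\Delta_n=\begin{cases}
\dfrac{\sqrt{s_-\log p}}{n}+\dfrac{\rho_Ss_-\log p}{n^{3/2}}\,1\{j\in S\}&\text{if $\Theta$ is known},\\[2ex]
\dfrac{s_-\log p}{n}&\text{if $\Theta$ is unknown}.
\end{cases}
\]
Consequently, with $\Phi$ the standard normal distribution function,
\[
\sup_{c\in\R}|\P(T_n\le c)-\Phi(c)|\to0
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] $\Theta$ is known, and either $j\notin S$ or $\rho_Ss_-\log p=o(n)$;
\item[(ii)] $\Theta$ is unknown and $s_-\log p=o(\sqrt n)$.
\end{enumerate}
\end{theorem}

Part (ii) is \cite[Theorem 3.6(ii)]{Li20} without the assumption $\|\Theta_{(S_+)^c,j}\|_0\log p=o(\sqrt n)$. The rates $\Delta_n$ are those of \cite[Lemma 3.4]{Li20}, except that the term $\rho_S\sqrt{s_-\log p}/n$ given there is multiplied here by $\sqrt{s_-\log p/n}=o(1)$.

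Part (i) is stated in \cite{Li20} with no condition on $\rho_S$. To deduce it from the bias bound given there, one would need $\rho_S^2s_-\log p=o(n)$ for $j\in S$. Our condition is weaker. It holds automatically if $\rho_S=O(1)$ or if $s_-^2\log p=O(n)$.

\subsection{When the condition on $\rho_S$ does not hold}

\begin{theorem}[The condition in (i) is needed]\label{thm:counter}
For every $\ell>0$ and $c_1\ge2\sqrt2$, there is a sequence of models satisfying Conditions \ref{c1}--\ref{c4}, with standard Gaussian errors, $\phi=0$, $j\in S$ and known $\Theta$, such that
\[
\frac{\rho_Ss_-\log p}{n}\to\frac{\ell}{c_1^2}
\qquad\text{and}\qquad
T_n\to N\Big(\frac{\ell}{\sqrt{2\pi}},1\Big)\ \text{in distribution}.
\]
\end{theorem}

\section{Discussion}\label{sec:disc}

For unknown $\Theta$, the proof shows that the score need not be consistent for $X\Theta_j$. It only has to change little when weak covariates enter or leave the selected model.

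For known $\Theta$, the bias in Theorem \ref{thm:counter} has a simple source. The Lasso error $u_j$ can be of order $\rho_S\lam$, so the weak covariates are selected using the effective noise $\eps-u_jz$, which is correlated with $z$. Each omitted covariate then adds a small bias of the same sign. Bellec and Zhang \cite{BZ22} used covariance matrices of the same type to show that the ordinary debiased Lasso needs a degrees-of-freedom adjustment.

\section{Proof of the main theorem}\label{sec:proof}

\subsection{Reduction to a comparison of scores}\label{sec:reduce}

Define $R$ by $q^\top(\eps+X_Av_A)=q_A^\top\eps+R$. It suffices to prove that
\begin{equation}\label{goal1}
\|q\|^2\asymp n\ \text{ and }\ X_j^\top q\asymp n\ \text{ w.h.p.},\qquad\|q-q_A\|=o_P(\sqrt n),
\end{equation}
and that
\begin{equation}\label{goal2}
R=O_P(n\Delta_n).
\end{equation}
Indeed, \eqref{identity} then gives the expansion with $Z_n=q_A^\top\eps/(\sigma\|q\|)$.

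To find the limit of $Z_n$, note that replacing $X$ by $UX$, with $U$ orthogonal, preserves the law of $X$ and sends $q_A$ to $Uq_A$. Given $q_A\neq0$, its direction is therefore uniform on the sphere and independent of $\eps$. So $q_A^\top\eps/\|q_A\|$ has the law of $\|\eps\|\xi_1/\|\xi\|$, where $\xi\sim N(0,I_n)$ is independent of $\eps$. This converges to $N(0,\sigma^2)$ because $\|\eps\|^2/n\to\sigma^2$ in probability. By \eqref{goal1}, $Z_n\to N(0,1)$. Finally, w.h.p.,
\begin{equation}\label{pivot}
T_n=\frac{\sigma}{\hat\sigma}Z_n+\frac{R}{\hat\sigma\|q\|}.
\end{equation}
In cases (i) and (ii) we have $\sqrt n\Delta_n\to0$, so $T_n\to N(0,1)$. The distribution functions converge uniformly since $\Phi$ is continuous.

\subsection{Unknown $\Theta$}\label{sec:unknown}

Assume \eqref{rip}, and let $A_+\subseteq D\subseteq A$. The KKT conditions of \eqref{kappa} are
\begin{equation}\label{kktq}
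X_D^\top q_D=0,\qquad-X_l^\top q_D\in n\lam_j\,\partial|\kappa^D_l|\quad\text{for }l\notin D\cup\{j\}.
\end{equation}
They imply $\|q_D\|^2\le X_j^\top q_D$, and hence $\|q_D\|\le\|X_j\|$.

Let $J$ be any set of at most $m$ penalized coordinates on which $\kappa^D$ is nonzero. Then
\[
|J|\,n^2\lam_j^2=\|X_J^\top q_D\|^2\le4C_{\max}n\|X_j\|^2\le16C_{\max}^2n^2,
\]
so $|J|\le n/(625\log p)<m/4$. Thus there are fewer than $m/4$ such coordinates in all, and $\|\kappa^D\|_0\le m/2$ for large $n$. Since $\kappa^D_j=1$, \eqref{rip} gives
\[
n\lesssim\|q_D\|^2\le X_j^\top q_D\le\|X_j\|^2\lesssim n.
\]

Next let $\delta=\kappa^D-\kappa^A$, which is $m$-sparse and has $\delta_j=0$. We have
\[
n\|\delta\|^2\lesssim\|q_D-q_A\|^2=\sum_{l\ne j}\delta_l\,X_l^\top(q_D-q_A)\le n\lam_j\sqrt{s_-}\,\|\delta\|.
\]
The last step uses \eqref{kktq}. The terms with $l\in D$ vanish, those with $l\notin A$ are nonpositive by monotonicity, and each of the at most $s_-$ others is at most $n\lam_j|\delta_l|$. Hence
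\[
\|q_D-q_A\|\lesssim\lam_j\sqrt{ns_-}\asymp\sqrt{s_-\log p}
\]
for all such $D$. Taking $D=\hA$ proves \eqref{goal1}.

There are at most $2^{s_-}$ sets $D$, and each $q_D$ depends only on $X$. The sub-Gaussian maximal inequality, applied given $X$, yields $\max_D|(q_D-q_A)^\top\eps|=O_P(s_-\sqrt{\log p})$. By \eqref{kktq} and \eqref{vweak}, on $\Omega$,
\[
|R|\le|(q-q_A)^\top\eps|+n\lam_j\sqrt{s_-}\,\|v_{S_-}\|=O_P(s_-\log p).
\]
This proves \eqref{goal2}.

\subsection{Known $\Theta$}\label{sec:known}

The vector $z$ is $N(0,I_n/\Theta_{jj})$ and independent of $(X_{-j},\eps)$. Both $\|z\|^2/n$ and $X_j^\top z/n$ equal $1/\Theta_{jj}+o_P(1)$. Both $q$ and $q_A$ lie within $\|P_Az\|=o_P(\sqrt n)$ of $z$. This proves \eqref{goal1}.

Since $X_A^\top q_A=0$,
\begin{equation}\label{RF}
R=z^\top F,\qquad F=(P_A-P_{\hA})(\eps+X_Av_A).
\end{equation}
Let $Q=P_A-P_{A_+}$. This is a projection of rank at most $s_-$, independent of $(z,\eps)$, so $\|Qz\|+\|Q\eps\|=O_P(\sqrt{s_-})$. On $\Omega$, the range of $P_A-P_{\hA}$ lies in that of $Q$, and \eqref{vweak} gives
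\begin{equation}\label{Fnorm}
\|F\|\le\|Q\eps\|+\|X_{A_-}v_{A_-}\|=O_P(\sqrt{s_-\log p}).
\end{equation}
If $j\notin S$, then $F$ is a function of $(X_S,\eps)$ and is independent of $z$. Hence $R=O_P(\sqrt{s_-\log p})$, which is \eqref{goal2}.

\subsection{The selection effect when $\Theta$ is known and $j\in S$}\label{sec:onS}

If $s_-=0$, then $R=0$ on $\Omega$. So assume $s_-\ge1$ and put $\zeta=1+\rho_S\lam\sqrt{s_-}\lesssim\sqrt{s_-}$. We must show that $R=O_P(\zeta\sqrt{s_-\log p})$. We first bound the inner product with $u_j$ frozen at a number $t$. We can then integrate over $t$, because $u_j$ lies in a window of length $O_P(n^{-1/2})$ and, apart from one atom, has conditional density $O(\sqrt n)$.

\medskip\noindent\textbf{Step 1: the window.}
Let $t_0$ and $t_0^*$ be conditional medians of $u_j$ and $u_j^*$ given $\eps$. We claim that
\begin{equation}\label{window}
|u_j-t_0|+|u^*_j-t^*_0|=O_P(n^{-1/2}).
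\end{equation}
Fix $\eps$ with $\|\eps\|\le2\sigma\sqrt n$. Let $M,M'$ be two values of $X_S$ that obey the bounds in \eqref{rip}, and mark with primes the quantities computed from $M'$. By \eqref{kkt}, $\|u'\|+\|u^{*\prime}\|\lesssim1$. Put $E=M^\top M-M'^\top M'$, $\delta=\hb_S-\hb_S'$ and $\delta^*=\hb^*_S-\hb_S^{*\prime}$. The inequalities $\delta^\top(g-g')\ge0$ and $\delta^{*\top}(g^*-g^{*\prime})\ge0$ read
\[
\|M\delta\|^2\le\delta^\top\{(M-M')^\top\eps-Eu'_S\},\qquad
\|M\delta^*\|^2\le\delta^{*\top}\{M^\top M\delta-Eu_S^{*\prime}\}.
\]
As $\|E\|\lesssim\sqrt n\|M-M'\|$, we get $\|\delta\|+\|\delta^*\|\lesssim\|M-M'\|/\sqrt n$.

A real Lipschitz function on a subset of a Euclidean space extends to the whole space with the same constant. So, w.h.p., $u_j$ and $u_j^*$ agree with $O(n^{-1/2})$-Lipschitz functions of the standard Gaussian matrix $X_S\Sigma_{S,S}^{-1/2}$. An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$, by the Poincar\'e inequality \cite[Theorem 3.20]{BLM13}. Chebyshev's inequality now gives \eqref{window}.

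\medskip\noindent\textbf{Step 2: freezing $u_j$.}
Let $H$ be the fit map for the design $X_A$, the loss in \eqref{lasso}, and the penalty $\lam\{\sgn(\beta_{A_+})^\top b_{A_+}+\|b_{A_-}\|_1\}$. This penalty is linear in $b_{A_+}$, so the vector $a-a'-h$ in \eqref{mono} is orthogonal to $X_{A_+}$. Hence $\langle a-a'-h,Qh\rangle\ge0$, which gives
\begin{equation}\label{Qlip}
\|Q\{H(a)-H(a')\}\|\le\|Q(a-a')\|.
\end{equation}
Let $x=X_j-z$, a fixed linear combination of the columns of $X_{-j}$. For $t\in\R$ define
\[
a_t=\eps-tz,\qquad\mu_t=H(X_A\beta_A-tx+a_t),\qquad\mu^*_t=H(\mu_t-t_0^*x).
\]
Let $D_t$ be the union of $A_+$ and the support of the coefficient vector of $\mu_t$. Set
\[
F_t=(P_A-P_{D_t})(a_t+X_A\beta_A+\mu^*_t),\qquad f_t=F_t/\|F_t\|,
\]
with $0/0=0$. These vectors lie in the range of $Q$.

On $\Omega$, the signs on $A_+$ are correct, so \eqref{kkt} shows that
\[
X_A\hb_A=\mu_{u_j},\qquad\hA=D_{u_j},\qquad X_A\hb^*_A=H(\mu_{u_j}-u_j^*X_j).
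\]
Also $F=(P_A-P_{\hA})(\eps+X_A\beta_A+X_A\hb_A^*)$, because $v=\beta-2\hb+\hb^*$ and $\hb_A$ is supported on $\hA$. By \eqref{Qlip} and \eqref{window},
\begin{equation}\label{Fdiff}
\|F-F_{u_j}\|\le(|u_j|+|u_j^*|)\|Qz\|+|u_j^*-t_0^*|\,\|x\|=O_P(\zeta).
\end{equation}

\medskip\noindent\textbf{Step 3: fixed $t$.}
Condition on $(\eps,z)$ and let $\bar a=a_t/\|a_t\|$. If $U$ is orthogonal and fixes $\bar a$, then replacing $X_{-j}$ by $UX_{-j}$ preserves its law and sends $f_t$ to $Uf_t$. So the component of $f_t$ orthogonal to $\bar a$ has a rotation invariant law in dimension $n-1$. The remaining component satisfies $(\bar a^\top f_t)^2\le\|Q\bar a\|^2$, whose conditional mean is at most $s_-/n$. Therefore
\[
\E[(z^\top f_t)^2\mid\eps,z]\le\frac{2\|z\|^2}{n-1}+\frac{2s_-}{n}(z^\top\bar a)^2.
\]
Since $\|\bar a-\eps/\|\eps\|\|\le2|t|\|z\|/\|\eps\|$, we have $|z^\top\bar a|\le(|z^\top\eps|+2|t|\|z\|^2)/\|\eps\|$. Averaging over $z$ gives, whenever $\|\eps\|\gtrsim\sqrt n$,
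\begin{equation}\label{fixedt}
\E[(z^\top f_t)^2\mid\eps]\lesssim1+t^2s_-.
\end{equation}

\medskip\noindent\textbf{Step 4: from $t$ to $u_j$.}
Let $\mathcal F$ be generated by $\eps$, $X_A$, $P_Ax$, $P_Az$ and $\|P_A^\perp X_j\|$. Since $H(a)=H(P_Aa)$, the whole function $t\mapsto z^\top f_t$ is $\mathcal F$-measurable. So is
\[
\psi(t)=X_j^\top(X_A\beta_A+P_A\eps-\mu_t)-t\|X_j\|^2,
\]
which is $2\|X_j\|^2$-Lipschitz by \eqref{mono}. Let $\mathcal G\in\mathcal F$ be the event that $\|X_j\|$, $\|P_A^\perp X_j\|$ and $\|P_A^\perp\eps\|$ lie between two fixed positive multiples of $\sqrt n$, chosen so that $\P(\mathcal G)\to1$.

Given $(X_A,\eps)$, the vectors $x$ and $z$ are independent isotropic Gaussian vectors with means in the span of $X_A$. Hence, given $\mathcal F$, the direction of $P_A^\perp X_j$ is uniform in the range of $P_A^\perp$. One coordinate of a uniform unit vector in $\R^N$, $N\ge3$, has density at most $\sqrt N$. Thus, on $\mathcal G$, the variable $\omega=X_j^\top P_A^\perp\eps$ has conditional density $\lesssim n^{-1/2}$.

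On $\Omega$, either $u_j=-\beta_j$, or the $j$-th equation of \eqref{kkt} gives $\omega+\psi(u_j)=\pm n\lam$. So on $\mathcal G$, for every interval $I$,
\[
\P(\Omega,\ u_j\in I,\ u_j\ne-\beta_j\mid\mathcal F)\le\P(\omega\in\pm n\lam-\psi(I)\mid\mathcal F)\lesssim\sqrt n\,|I|.
\]
This is the required density bound. Now take $I=\{t:|t-t_0|\le L/\sqrt n,\ |t|\le C_0\rho_S\lam\}$, which depends only on $\eps$. By Fubini's theorem and \eqref{fixedt},
\begin{align*}
\E\big[(z^\top f_{u_j})^2;\ \Omega\cap\mathcal G,\ u_j\in I\big]
&\lesssim\E\Big[\sqrt n\int_I(z^\top f_t)^2\,dt+(z^\top f_{-\beta_j})^21\{-\beta_j\in I\};\ \mathcal G\Big]\\
&\lesssim(L+1)\zeta^2.
\end{align*}
By \eqref{window} and Lemma \ref{lem:sup}, $\limsup_n\P(u_j\notin I)\to0$ as $L\to\infty$. Hence $z^\top f_{u_j}=O_P(\zeta)$. Together with \eqref{Fnorm} and \eqref{Fdiff}, this gives, on $\Omega$,
\[
|R|\le|z^\top f_{u_j}|\,\|F_{u_j}\|+\|Qz\|\,\|F-F_{u_j}\|=O_P(\zeta\sqrt{s_-\log p}).
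\]
This proves \eqref{goal2} in the last case and completes the proof of Theorem \ref{thm:main}.\qed

\appendix

\section{Proofs of the other results in Section \ref{sec:theory}}

\subsection{Proof of Lemma \ref{lem:sup}}

We start from the fits restricted to $S$, which satisfy \eqref{kkt}, and work on the event \eqref{rip}. Consider a Lasso on columns $J\subseteq S$ whose response is $e$ plus a vector in the span of $X_J$. Its residual $\tilde r$ has $P_J^\perp\tilde r=P_J^\perp e$ and $\|X_J^\top\tilde r\|_\infty\le n\lam$. Hence
\begin{equation}\label{resid}
\|\tilde r\|\le\|e\|+O(\lam\sqrt{ns})=\|e\|+o(\sqrt n).
\end{equation}
We use this with $e=\eps$ and with $e=0$.

\medskip\noindent\textbf{Support.}
For $l\notin S$, write $X_l=X_S\Sigma_{S,S}^{-1}\Sigma_{S,l}+\xi_l$. The vector $\xi_l$ is independent of $(X_S,\eps)$ and has i.i.d.\ centered Gaussian entries of variance at most $K_1$. By a Gaussian union bound and \eqref{resid}, w.h.p.,
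\[
\max_{l\notin S}|X_l^\top r|\le\phi n\lam+\|r\|\sqrt{3K_1\log p}<n\lam,
\]
and likewise for $r^*$. So the restricted fits solve the unrestricted problems. All solutions of a Lasso problem share the same residual, so the strict inequality forces every solution to vanish outside $S$. Uniqueness follows because $X_S$ has full rank.

\medskip\noindent\textbf{Noise level.}
We have $\|P_S^\perp\eps\|\le\|P_{\hS}^\perp y\|\le\|r\|$. Since $\|P_S\eps\|=o_P(\sqrt n)$, \eqref{resid} gives $\hat\sigma\to\sigma$.

\medskip\noindent\textbf{Sup-norm.}
Fix $k\in S$. Let $J=S\setminus\{k\}$, and let $H$ be the Lasso fit map for $X_J$. Put
\[
y_0=X_J\beta_J+\eps,\qquad y_1=H(y_0),\qquad y_2=H(y_1),\qquad d_k=|u_k|+|u^*_k|.
\]
Optimality in the coordinates $J$ gives $X_J\hb_J=H(y_0-u_kX_k)$ and $X_J\hb^*_J=H(X_J\hb_J-u_k^*X_k)$. By \eqref{mono}, the vectors $h=X_J\hb_J-y_1$ and $h^*=X_J\hb_J^*-y_2$ have norm at most $d_k\|X_k\|$. They lie in the span of $X_J$, and
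\[
u_kX_k=-r+(y_0-y_1)-h,\qquad u^*_kX_k=-r^*+(y_1-y_2)+h-h^*.
\]
Take inner products with $z_k=X_S\Sigma_{S,S}^{-1}e_k$. By \eqref{kkt}, $|z_k^\top r|$ and $|z_k^\top r^*|$ are at most $n\rho_S\lam$. Therefore
\begin{equation}\label{onestep}
d_k\big(z_k^\top X_k-3\|P_Jz_k\|\|X_k\|\big)\le2n\rho_S\lam+|z_k^\top(y_0-y_1)|+|z_k^\top(y_1-y_2)|.
\end{equation}
The vector $z_k$ has i.i.d.\ centered Gaussian entries of variance at most $1/C_{\min}$. It is independent of $(X_J,\eps)$, and $\E z_k^\top X_k=n$. The vectors $y_0-y_1$ and $y_1-y_2$ are functions of $(X_J,\eps)$, and by \eqref{resid} they have norm $\lesssim\sqrt n$ for all $k$ w.h.p. Bernstein's inequality and Gaussian tail bounds give, w.h.p.\ and for all $k\in S$,
\[
z_k^\top X_k\ge n/2,\qquad\|P_Jz_k\|\lesssim\sqrt{s+\log p}=o(\sqrt n),
\]
and show that the last two terms of \eqref{onestep} are $\lesssim\sqrt{n\log p}\lesssim n\rho_S\lam$. Since $\|X_k\|\lesssim\sqrt n$, we conclude that $\max_kd_k\lesssim\rho_S\lam$.\qed

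\subsection{Proof of Theorem \ref{thm:counter}}

\noindent\textbf{The model.}
Let $p=\lceil\exp(n^{1/4})\rceil$, so that $\lam\asymp n^{-3/8}$. Choose disjoint sets $\{j\}$, $A_+$ and $W$ with
\[
|A_+|=s_1=\lceil(\lam\log n)^{-2}\rceil,\qquad|W|=d=\lceil\ell\lam^{-1}\log n\rceil.
\]
Let $\eps$, $z$ and the columns of $X_{-j}$ be independent $N(0,I_n)$ vectors. Set $X_j=z+X_{A_+}\one/\sqrt{s_1}$, where $\one$ is a vector of ones. Take $\beta_k=1$ on $A_+\cup\{j\}$, $\beta_k=\lam$ on $W$, and $\beta_k=0$ elsewhere.

The eigenvalues of $\Sigma$ are $1$ and $(3\pm\sqrt5)/2$. We have $K_1=2$, $\phi=0$, $\Theta_{jj}=1$, $X\Theta_j=z$, and $s\log p/n\asymp(\log n)^{-2}$. So Conditions \ref{c1}--\ref{c4} hold. For large $n$ we have $\rho_S=1+\sqrt{s_1}$, $S_+=A_+\cup\{j\}$ and $S_-=W$. Thus $\rho_Ss_-\lam^2\to\ell$. Since $\|q\|/\sqrt n\to1$ in probability, by \eqref{pivot} it remains to prove that $R/\sqrt n\to\ell/\sqrt{2\pi}$ in probability.

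\medskip\noindent\textbf{The selected set.}
Let $G=X_W^\top P_{S_+}^\perp X_W/n$ and $\tilde G=X_W^\top P_{A_+}^\perp X_W/n$. By the Gaussian singular value bound,
\[
\|G-I\|+\|\tilde G-I\|=O_P(s_1/n+\sqrt{d/n})=O_P(n^{-1/4}).
\]
Put $r_1=n\lam X_{S_+}(X_{S_+}^\top X_{S_+})^{-1}\one$ and $r_0=P_{S_+}^\perp\eps+r_1$. These vectors are independent of $X_W$, with $\|r_1\|=o_P(\sqrt n)$ and $\|r_0\|=(1+o_P(1))\sqrt n$. So $h=X_W^\top r_0/n$ and $h^*=X_W^\top r_1/n$ have sup-norm $O_P(\sqrt{\log n/n})=o_P(\lam)$.

On $\Omega$, the equations \eqref{kkt} on $S_+$ give $r=r_0-P_{S_+}^\perp X_Wu_W$ and $r^*=r_1-P_{S_+}^\perp X_Wu_W^*$. The equations on $W$ then become
\[
\lam g_W=h-Gu_W,\qquad\lam g^*_W=h^*-Gu_W^*.
\]
Hence $\|u_W\|+\|u_W^*\|=O_P(\lam\sqrt d)$. The vectors $e=(I-G)u_W$ and $e^*=(I-G)u_W^*$ have norm $O_P(n^{-1/4}\lam\sqrt d)=o_P(\lam)$, and
\[
\hb_W+\lam g_W=\lam\one+h+e,\qquad\hb^*_W+\lam g^*_W=\hb_W+h^*+e^*.
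\]
Each fit is the soft-thresholding at level $\lam$ of the corresponding right side. So w.h.p.\ $\hb_W=(h+e)_+$ and $\hb^*_W=0$. The omitted set is therefore $B=\{k\in W:h_k+e_k\le0\}$, and $v_B=\lam\one$.

Let $B_0=\{k\in W:h_k\le0\}$ and $\eta=n^{-7/12}$. An index in the symmetric difference $B\triangle B_0$ has $|h_k|\le\eta$ or $|e_k|>\eta$. Thus
\begin{equation}\label{symdiff}
|B\triangle B_0|\le O_P(d\sqrt n\,\eta)+\|e\|^2/\eta^2=O_P(dn^{-1/12}).
\end{equation}

\medskip\noindent\textbf{The bias.}
By \eqref{RF}, w.h.p., $R=z^\top(P_A-P_{\hA})\eps+\lam z^\top P_{\hA}^\perp X_B\one$. The first term is bounded by $\|Qz\|\|Q\eps\|=O_P(d)=o_P(\sqrt n)$. With $B'=W\setminus B$,
\[
\|(P_{\hA}-P_{A_+})X_B\one\|^2=n\one^\top\tilde G_{B,B'}\tilde G_{B',B'}^{-1}\tilde G_{B',B}\one=O_P(d\sqrt n).
\]
So replacing $P_{\hA}^\perp$ by $P_{A_+}^\perp$ in the second term changes it by $O_P(\lam d\,n^{1/4})$. This is $o_P(\sqrt n)$, because $\lam d\asymp\log n$.

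Put $\tilde z=P_{A_+}^\perp z$ and $\xi=X_W^\top\tilde z$, so that $\|\xi\|=O_P(\sqrt{nd})$. By \eqref{symdiff} and the Cauchy--Schwarz inequality, replacing $B$ by $B_0$ costs a further $O_P(\lam d\,n^{1/2-1/24})=o_P(\sqrt n)$. Hence
\[
R=\lam\sum_{k\in W}\xi_k1\{h_k\le0\}+o_P(\sqrt n).
\]
Given $(X_{S_+},\eps)$, the pairs $(\xi_k,h_k)$ are i.i.d.\ centered Gaussian vectors. Each summand has conditional mean $-\tilde z^\top r_0/(\sqrt{2\pi}\|r_0\|)$ and conditional variance at most $\|\tilde z\|^2$. The fluctuation of the sum contributes $O_P(\lam\sqrt{nd})=o_P(\sqrt n)$ to $R$.

Finally, $\tilde z=X_j-X_{A_+}\hat\gamma$, where $\hat\gamma$ is the least squares coefficient of $X_j$ on $X_{A_+}$. It satisfies $\one^\top\hat\gamma=\sqrt{s_1}+O_P(\sqrt{s_1/n})$. Since $X_{S_+}^\top r_0=n\lam\one$,
\[
\tilde z^\top r_0=n\lam(1-\one^\top\hat\gamma)=-(1+o_P(1))\,n\lam\sqrt{s_1}.
\]
Therefore $R/\sqrt n=\lam^2d\sqrt{s_1}/\sqrt{2\pi}+o_P(1)=\ell/\sqrt{2\pi}+o_P(1)$.\qed

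\end{document}
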